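# The Time Exponent of Binary Integer Linear Programming under Stochastic Input

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the time needed to solve a binary integer linear program (LP) with $n$ i.i.d. columns and $m$ constraints to exact optimality. For uniformly distributed data with binding constraints, we prove that the best possible exponent of $n$ in the running time is $\max\{1,\alpha m\}$ for every $m$, where $\alpha$ is one absolute constant. The statement is unconditional and covers all algorithms. The constant $\alpha$ is the time exponent of a one-dimensional subset sum problem, and the proof gives reductions in both directions that preserve the exponent.

We show that $\alpha<0.33$. The integer LP can therefore be solved in nearly linear time for $m\le3$ and in time $O(n^{0.33m})$ for larger $m$. We also show that $\alpha$ is at least half the exponent of random subset sum at density $1/2$. Unless that problem has subexponential algorithms, the complexity of the integer LP is $n^{\Theta(m)}$. The results extend to $m=n^{o(1)}$.

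## 1 Introduction

We consider the binary integer LP

$$\max\ r^\top x\quad\text{s.t.}\quad Ax\le b,\quad x\in\{0,1\}^n,\tag{ILP}$$

where $A=(a_1,\dots,a_n)\in\mathbb R^{m\times n}$ and the pairs $(r_j,a_j)$ are i.i.d.

Li, Sun and Ye (2020) showed that this randomness makes approximation very cheap. One pass of dual subgradient descent has expected optimality gap and constraint violation $O(m\sqrt n)$. In their multi-knapsack experiments, the time taken by a general integer solver climbs sharply with $m$. This raises the question of whether stochastic input also permits a fast algorithm for the exact optimum and, if not, what each constraint costs.

We answer this for uniformly distributed data, which is the classical model of Dyer and Frieze (1989) and, up to scaling, the column distribution in the first experiment of Li, Sun and Ye. Let $\omega_m$ be the best exponent of $n$ achievable with $m$ constraints. We prove

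$$\omega_m=\max\{1,\alpha m\}\ \text{ for every }m\ge1,\qquad \tfrac12\alpha_{\rm SS}\le\alpha<0.33,$$

where $\alpha_{\rm SS}$ is the exponent of random subset sum with $k$ numbers of $2k$ bits.

For **algorithm design**, the result lowers the exponent from more than $2m$ to $0.33m$ and gives nearly linear time for up to three constraints. It also shows that the problems for different $m$ are one problem. An $O(n^{cm})$ algorithm for a single value of $m$ gives exponent at most $\max\{1,cm'\}$ for every other value $m'$.

For **computational complexity**, the result identifies the obstacle. If random subset sum needs exponential time, the exponent must grow linearly in $m$. In particular, no algorithm runs in time $f(m)\,n^{O(1)}$, whether it uses branching, cutting planes, lattice reduction or anything else.

### 1.1 Related Literature

Lueker (1982) and Goldberg and Marchetti-Spaccamela (1984) studied the integrality gap and the exact solution of random knapsack problems. For $m=1$, Beier and Vöcking (2004) obtained nearly linear time.

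For fixed $m$, Dyer and Frieze (1989) bounded the gap by $O_m(\log^2n/n)$ and derived a polynomial enumeration algorithm. Dey, Dubey and Molinaro (2021) proved that branch-and-bound is also polynomial. Borst et al. (2023a,b) obtained trees of size $n^{\mathrm{poly}(m)}$ for Gaussian, log-concave and discrete data. The $O_m(n^{2m})$ bound of Moitra and O'Donnell (2011) on the number of Pareto optima yields a dynamic program with exponent above $2m$. All of these are upper bounds, and we know of no earlier lower bound for unrestricted algorithms in this model with fixed $m$. We take from Dyer and Frieze the ideas of conditioning on the optimal basis and of repairing slack by a second-moment argument.

Average-case hardness is known for neighboring problems. Brakerski, Stephens-Davidowitz and Vaikuntanathan (2021) reduce lattice problems to random $k$-SUM, and Vafa and Vaikuntanathan (2025) reduce them to number partitioning and the symmetric perceptron. Del Pia (2026) reduces them to specially constructed binary programs. Our reductions concern the natural input distribution, run in both directions, and lose nothing in the exponent.

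Random subset sum was studied as a one-way function by Impagliazzo and Naor (1996). Our bound $\alpha<0.33$ adapts the representation technique of Howgrave-Graham and Joux (2010), with the negative digits of Becker, Coron and Joux (2011), and its analysis uses no heuristic assumptions. Agrawal et al. (2024) amplify success probabilities for planted $k$-SUM by resampling part of the instance. We also resample, and analyze the procedure by reverse hypercontractivity (Mossel, Oleszkiewicz and Sen 2013).

Later work on first-order online methods treats offline LPs (Gao et al. 2023) and logarithmic regret (Lyu 2026). Those guarantees are approximate.

## 2 Problem Setup and Main Results

### 2.1 Assumptions and Performance Measures

Let $\Sigma=\frac1{12}I+\frac14\mathbf 1\mathbf 1^\top$, the second-moment matrix of a uniform vector in $[0,1]^m$.

**Assumption 1 (Stochastic Input).**

(a) All $r_j$ and $a_{ij}$ are independent and uniform on $[0,1]$, and $m=m(n)=n^{o(1)}$.

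(b) We have $b=nd$. For a constant $\theta>0$, the vector $p^*=\Sigma^{-1}(\frac12\mathbf 1-d)$ satisfies $\min_ip_i^*\ge\theta/m$ and $\|p^*\|_1\le1-\theta$.

Part (b) makes every constraint binding. It holds for all $m$ if every $d_i$ equals one constant $d_0\in(1/4,1/2)$, because then $p_i^*=12(\frac12-d_0)/(3m+1)$.

We call the parameters *regular* if $m(n)$ and $d$ are computable in time $n^{o(1)}$ and $m(n+1)-m(n)\in\{0,1\}$. Fixed $m$ with fixed rational $d$ is regular.

Time is measured on a random-access machine with real arithmetic, square roots, comparisons and uniform random numbers. For fixed $m$ and rational $d$, let $\omega_m$ be the infimum of all $c$ such that some $O(n^c)$-time algorithm outputs an optimal solution with probability at least $1/2$ for all large $n$. Writing the output takes time $n$, so $\omega_m\ge1$.

We write "whp" for "with probability $1-o(1)$". The letters $c,C$ denote positive constants. Put

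$$G=2^{\lfloor\log_2n\rfloor},\qquad M=G^m,\qquad L=\ln M,\qquad K=\lceil L^2\rceil.$$

Assumption 1(a) gives

$$n^m=M^{1+o(1)},\qquad L^{O(m)}=M^{o(1)},\qquad m=o(L),\qquad L=n^{o(1)}.\tag{1}$$

### 2.2 Graded Subset Sum

The following problem has one parameter, a power of two $M$, with $L$ and $K$ defined from $M$ as above. We identify sets with their indicator vectors and write $z(S)=\sum_{j\in S}z_j \bmod M$.

**Definition 1.** Let $\beta=\pi^2/(6L)$ and $q_j=1/(1+e^{\beta j})$. Draw $z_1,\dots,z_K$ independently and uniformly from $\mathbb Z_M$. Draw $\xi\subseteq[K]$ by including each $j$ independently with probability $q_j$. In *graded subset sum*, a solver receives $z$ and $T=z(\xi)$, and succeeds if it outputs a list containing $\xi$.

The constant $\alpha$ is the infimum of all $c$ such that some $O(M^c)$-time solver succeeds with probability at least $1/2$ for all large $M$.

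The law of $\xi$ is the usual product model for partitions into distinct parts (Fristedt 1993), tuned to have entropy $(1+o(1))L$. Let $w(S)=\sum_{j\in S}j$. For $\varepsilon\in(0,1)$, call $S$ *$\varepsilon$-light* if $w(S)\le(1+\varepsilon)3L^2/\pi^2$. Such a set lies in $[K]$. Since $\sum_j\ln(1+e^{-\beta j})\le\pi^2/(12\beta)=L/2$,

$$\mathbb P(\xi=S)=\frac{e^{-\beta w(S)}}{\prod_j(1+e^{-\beta j})}\ge M^{-1-\varepsilon/2}\quad\text{for every }\varepsilon\text{-light }S.\tag{2}$$

**Lemma 1.** Fix $\varepsilon\in(0,1)$. A solver with success probability at least $M^{-\varepsilon}$ can be converted into one with failure probability at most $2M^{-\varepsilon}$. The running time grows by a factor $M^{18\sqrt\varepsilon+o(1)}$.

*Proof.* See Section A2.

Both ends of this amplification are needed. One of our reductions produces a solver that rarely succeeds, and the other requires a solver that almost never fails.

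### 2.3 Main Results

**Theorem 1.** Under Assumption 1, the following hold for every fixed $\varepsilon>0$.

(a) There is an algorithm that finds an optimal solution of (ILP) whp in time $nL^{O(1)}+O(M^{\alpha+\varepsilon})$.

(b) For regular parameters, no algorithm with running time $O(M^{\alpha-\varepsilon})$ finds an optimal solution with probability bounded away from zero for all large $n$.

In particular, $\omega_m=\max\{1,\alpha m\}$ for every fixed $m$.

*Proof.* See Sections A7 and A8.

To compare $\alpha$ with a standard problem, draw $k$ uniform numbers modulo $2^{2k}$ and reveal the sum of a uniformly random subset. Let $\alpha_{\rm SS}$ be the infimum of all $c$ such that a subset with this sum can be found in time $O(2^{ck})$ with probability at least $1/2$ for all large $k$. No subexponential algorithm is known for this problem.

**Theorem 2.** $\frac12\alpha_{\rm SS}\le\alpha<0.33$.

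*Proof.* See Section A9.

## 3 From the Integer LP to Subset Sum

### 3.1 Primal LP, Dual LP, and the Core

Let $Q_n^*$ be the optimal value of (ILP), and $R_n^*$ that of its relaxation to $x\in[0,1]^n$. By duality,

$$R_n^*=\min_{p\ge0}F(p),\qquad F(p)=b^\top p+\sum_j(r_j-a_j^\top p)^+.$$

Let $\Pi=\{p:\|p-p^*\|_2\le L^2/\sqrt n\}$.

**Lemma 2.** Whp the relaxation has unique primal and dual optima $\hat x$ and $\hat p$, with $\hat p\in\Pi$ and $A\hat x=b$. The set $B$ of fractional coordinates of $\hat x$ has size $m$. Whp these objects can be computed in time $nL^{O(1)}$.

*Proof.* See Section A3.

Write $c_j=r_j-a_j^\top\hat p$ for the reduced costs. Relabel the columns outside $B$ as $1,2,\dots$ in increasing order of $|c_j|$, and put $s_j=1-2\hat x_j\in\{\pm1\}$ for these columns. A binary vector $x$ is described by $x_B$ and its *flip set* $S=\{j\notin B:x_j\ne\hat x_j\}$. With $t=A_B(\hat x_B-x_B)$,

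$$b-Ax=t-\sum_{j\in S}s_ja_j,\qquad R_n^*-r^\top x=\hat p^\top(b-Ax)+\sum_{j\in S}|c_j|.\tag{3}$$

Call $x$ *tight* if it is feasible and $R_n^*-r^\top x\le L^2/n$. Since $\hat p_i\ge\theta/(2m)$, a tight $x$ satisfies

$$b-Ax\in[0,L^4/n]^m.\tag{4}$$

The *core* is $J=\{j:0<n|c_j|\le L^3\}$. Its parts with $\hat x_j=0$ and $\hat x_j=1$ are $J_0$ and $J_1$.

**Lemma 3.** There is a $\sigma$-field $\mathcal G$ determining $A_B,\hat p,\hat x,J_0,J_1$ such that the following hold whp.

(a) $|J_0|,|J_1|=(1+o(1))L^3$. Given $\mathcal G$, and before relabeling, the joint law of the pairs $(n|c_j|,a_j)$, $j\in J$, is within $o(1)$ in total variation of independent uniform points of $(0,L^3]\times[0,1]^m$.

(b) Uniformly in $j$, the $j$-th smallest scaled cost $n|c|$ is $j+o(j+L)$ within each of $J_0$ and $J_1$, and is $j/2+o(j+L)$ within $J$.

*Proof.* See Section A4.

**Proposition 1.** For every fixed $\varepsilon\in(0,1)$, whp

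$$R_n^*-Q_n^*\le(1+\varepsilon)\frac{3L^2}{2\pi^2n},$$

and every optimal solution is tight and has an $\varepsilon$-light flip set.

*Proof.* See Section A5.

We need the leading constant here because any excess would appear in the exponent of Theorem 1. With this constant there are about $M$ light sets, and each meets (4) with probability about $1/M$.

### 3.2 Main Algorithm

For $j\le K$, concatenate the leading digits of the entries of $a_j$:

$$z_j=s_j\sum_{i=1}^mG^{i-1}\lfloor Ga_{ij}\rfloor\bmod M.\tag{5}$$

If $a_j$ is uniform on the cube, then $z_j$ is uniform on $\mathbb Z_M$.

Let $\mathcal T$ consist of all residues $\sum_iG^{i-1}Y_i\bmod M$, where $Y\in\mathbb Z^m$ and $\|Y-GA_B(\hat x_B-x_B)\|_\infty\le2L^4$ for some $x_B\in\{0,1\}^m$. By (1), $|\mathcal T|=M^{o(1)}$. Taking $Y_i=\sum_{j\in S}s_j\lfloor Ga_{ij}\rfloor$ and using (3) and (4) shows that

$$z(S)\in\mathcal T\quad\text{whenever }S\subseteq[K]\text{ is the flip set of a tight solution.}\tag{6}$$

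**Algorithm 1 (Exact Algorithm).**

1. Solve the relaxation, and compute $z_1,\dots,z_K$ and $\mathcal T$.
2. For every $T\in\mathcal T$, run an amplified graded subset sum solver $\lceil L\rceil$ times on $(z,T)$.
3. For every listed set $S$ and every $x_B\in\{0,1\}^m$, evaluate feasibility and the objective by (3).
4. Output the best feasible solution found, or $x=0$ if there is none.

### 3.3 Algorithm Analyses

The solver is guaranteed to work for a planted set, whereas the optimal flip set is chosen by the data. The next lemma shows that the data cannot concentrate on the solver's failures.

**Lemma 4.** Fix $\varepsilon>0$. For each $z$, let $\mathcal F(z)$ be a family of at most $M^{1-\varepsilon}$ subsets of $[K]$. Whp no tight solution has its flip set in $\mathcal F(z)$, where $z$ is given by (5).

*Proof.* See Section A6.

By (2) and Lemma 1, the light sets on which the amplified solver fails form such a family. This gives Theorem 1(a).

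## 4 From Subset Sum to the Integer LP

For the converse, we hide a graded subset sum instance in the core of a random integer LP while keeping its LP optimum unchanged.

**Algorithm 2 (Embedding Algorithm).** The input is $(z,T)$.

1. Generate an instance under Assumption 1, solve its relaxation, and compute $\mathcal T$.
2. Choose $T'\in\mathcal T$ and $j_0\in[K]$ uniformly. Add $T'-T$ to $z_{j_0}$.
3. For each $j\le K$, replace $a_j$ by a uniform vector conditioned on (5).
4. Let $j_1$ be the first index in $J_1$ beyond $K$. Adjust $a_{j_1}$ to restore the original value of $\sum_{\hat x_j=1}a_j$.
5. For every changed column, set $r_j=c_j+a_j^\top\hat p$. Abort if an entry leaves $[0,1]$.
6. Run the integer LP algorithm and output the flip set of its answer.

The modified instance does not have the distribution of Assumption 1. The analysis instead compares densities. Planting a given light set has probability about $1/M$, and it raises the density of the instances in which that set hits the target by a factor $M$. The two factors cancel. Algorithm 2 therefore recovers $\xi$ with probability $M^{-o(1)}$, and Lemma 1 completes the proof of Theorem 1(b).

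## 5 Discussion

**Consequences.** For $m\le3$, Algorithm 1 takes time $n(\log n)^{O(1)}$, and the search over the core is cheaper than reading the input. In the other direction, $\omega_m=1$ implies $\alpha_{\rm SS}\le2/m$. A nearly linear exact algorithm for thirty constraints would thus solve random subset sum in time $2^{(1/15+\varepsilon)k}$. If $\alpha_{\rm SS}>0$, then for regular parameters polynomial time is possible exactly when $m$ is bounded.

**Limitations.** We do not determine the value of $\alpha$, and we prove $\alpha>0$ only under the hypothesis $\alpha_{\rm SS}>0$. Algorithm 1 finds the optimum whp but does not certify it. The proofs use the uniform distribution, and we leave open whether the same $\alpha$ governs every sufficiently smooth input distribution.

## Appendix

### A1 Probabilistic Tools

**Lemma 5.** Let $X$ have independent coordinates with finite ranges. Obtain $Y$ by resampling each coordinate independently with probability $\delta\in(0,1)$. For functions $f,g$ with values in $[0,1]$,

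$$\mathbb E[f(X)g(Y)]\ge(\mathbb Ef\cdot\mathbb Eg)^{2/\delta}.$$

*Proof.* Let $P$ be the resampling operator. Mossel, Oleszkiewicz and Sen (2013) prove that $\|Pg\|_{p'}\ge\|g\|_p$ for positive $g$ whenever $p'<p<1$ and $1-\delta\le(1-p)/(1-p')$. Take $p=\delta/2$ and $p'=p/(p-1)$, so that the last ratio is $(1-p)^2$. The reverse Hölder inequality gives $\mathbb E[f\,Pg]\ge\|f\|_p\|g\|_p$. Finally, $f^p\ge f$ and $g^p\ge g$. Nonnegative functions follow by a limit. ∎

**Lemma 6.** Let $U_j$ be independent and uniform on $[-1,1]$, and let $\lambda_j\in[0,1]$. If $\sum_j\lambda_jU_j$ has variance $\sigma^2\ge1$, its density differs everywhere from the $\mathcal N(0,\sigma^2)$ density by at most $C\sigma^{-3}$.

*Proof.* The characteristic function is $\prod_j\sin(\lambda_ju)/(\lambda_ju)$. For $|u|\le1$, expanding its logarithm shows that it differs from $e^{-\sigma^2u^2/2}$ by at most $C\sigma^2u^4e^{-\sigma^2u^2/2}$. For $|u|>1$, the bound

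$$\Big|\frac{\sin\lambda u}{\lambda u}\Big|\le(1+\lambda^2u^2/3)^{-1/2}\le(1+u^2/3)^{-\lambda^2/2}$$

shows that its absolute value is at most $(1+u^2/3)^{-3\sigma^2/2}$. Apply Fourier inversion. ∎

**Lemma 7.** Suppose $N\to\infty$ and $m\ln N=o(N)$. Let $u_j^+,u_j^-$, $j\le2N$, be independent and uniform on $[0,1]^m$. Put $\mu_j=(u_j^++u_j^-)/2$ and $v_j=(u_j^+-u_j^-)/2$.

Let $g\in\mathbb R^m$ and a measurable set $D\subseteq[-1,1]^m$ depend only on the $\mu_j$ and on independent randomness. Suppose that whp $\|g\|_2=o(N)$ and $\operatorname{vol}D\ge e^{-o(N)}$. Then whp some signed sum $\sum_j\pm v_j$ lies in $g+D$.

*Proof.* Let $V$ and $W$ be the matrices of the first and last $N$ vectors $v_j$.

*Centering the target.* The entries of $W$ are i.i.d., bounded and centered, so whp $\|W\|_{\rm op}\le C\sqrt N$. For a unit vector $u$, comparing second and fourth moments gives $\mathbb E|u^\top v_j|\ge c$. Subgaussian concentration and a net of size $e^{O(m)}$ then show that whp $\|W^\top u\|_1\ge c'N$ for all unit $u$. Thus $W[-1,1]^N$ contains the ball of radius $c'N$.

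Choose a vertex $y$ of $\{y\in[-1,1]^N:Wy=g\}$. At most $m$ of its coordinates lie in $(-1,1)$. Round $y$ independently and without bias to $\psi\in\{\pm1\}^N$, and put $e=W(y-\psi)$. Hoeffding's inequality gives

$$\mathbb P_\psi(\|e\|_\infty>\sqrt N)\le2m\exp(-2N/m)=o(1),\qquad \mathbb E_\psi\exp(u^\top e)\le\exp(CN\|u\|_2^2)\tag{7}$$

for all $u\in\mathbb R^m$. It suffices to find $\psi$ and $\chi\in\{\pm1\}^N$ with $V\chi\in e+D$.

*First moment.* Condition on everything except $V$. Its entries are independent, and $V_{ij}$ is uniform on $[-\lambda_{ij},\lambda_{ij}]$ with $\lambda_{ij}=\min(\mu_{ij},1-\mu_{ij})$. Since $\mathbb P(\lambda_{ij}<0.1)=0.04$, whp every row has at most $N/6$ such small widths. Any $N/3$ entries of a row then have total variance at least $cN$.

Let $\sigma_i^2$ be the total variance of row $i$. The density $h$ of $V\chi$ does not depend on $\chi$. By Lemma 6 it is at least $(c/\sqrt N)^m$ on $[-2\sqrt N,2\sqrt N]^m$. With $\chi$ uniform, set

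$$Z=\mathbb E_{\chi,\psi}\left[\frac{I(\|e\|_\infty\le\sqrt N)\,I(V\chi\in e+D)}{\operatorname{vol}(D)\,h(V\chi)}\right].$$

Then $\mathbb E_VZ=1-o(1)$.

*Second moment.* Expand $Z^2$ using independent copies $(\chi,\psi)$ and $(\chi',\psi')$. The number of agreements between $\chi$ and $\chi'$ lies outside $[N/3,2N/3]$ with probability at most $2\exp(-N/18)$. Those pairs contribute at most $2\exp(-N/18)(C\sqrt N)^m/\operatorname{vol}D=o(1)$.

For any other pair, let $\varrho_i$ be the correlation of $(V\chi)_i$ and $(V\chi')_i$. Then $|\varrho_i|\le1-c$. Apply Lemma 6 separately to the sums over agreeing and disagreeing coordinates. For $|u|,|u'|\le2\sqrt N$, the ratio of the joint density to the product of the marginals equals its Gaussian value times $1+O(1/N)$. Hence it is at most

$$\exp\big(\varrho_iuu'/\sigma_i^2+C\varrho_i^2+C/N\big).$$

The points that occur satisfy $|u-e_i|\le1$ and $|u'-e_i'|\le1$. Replacing $uu'$ by $e_ie_i'$ changes the exponent by $O(|\varrho_i|/\sqrt N)=O(\varrho_i^2+1/N)$.

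Multiply over the rows and drop the indicator on $e$. Average over $\psi$ by (7), using $\|e'\|_\infty\le\sqrt N$. The result is at most $\exp(C\|\varrho\|_2^2+Cm/N)$.

Finally, $\varrho=\Gamma\zeta$, where $\zeta_j=\chi_j\chi'_j$ are independent signs and $\Gamma_{ij}=\lambda_{ij}^2/(3\sigma_i^2)$. We have $\|\Gamma\|_F^2=O(m/N)$. Linearizing the square with a Gaussian vector gives

$$\mathbb E\exp(C\|\Gamma\zeta\|_2^2)\le\det(I-2C\Gamma\Gamma^\top)^{-1/2}=1+o(1).$$

Thus $\mathbb E_VZ^2\le1+o(1)$, and $Z>0$ whp. ∎

### A2 Proof of Lemma 1

Put $\delta=\sqrt\varepsilon$ and $X=((z_j,\xi_j))_{j\le K}$. One round does the following.

1. Select each index independently with probability $\delta$, forming a set $R$.
2. Guess $(\xi_j)_{j\in R}$ by sampling from its prior, and subtract the guessed contribution from $T$.
3. Draw fresh pairs $(z_j,\xi_j)$ for $j\in R$, and add their contribution to $T$.
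4. Run the solver, and overwrite the $R$-coordinates of each listed vector with the guess.

Let $Y$ be the resampled configuration and $g(Y)$ the solver's success probability on it. Let $\gamma$ be the probability that the guess is correct, given $X$ and $R$. Given $X$, the round succeeds with probability at least $f(X)=\mathbb E[\gamma\,g(Y)\mid X]$.

We have

$$\mathbb E\gamma^{-1/2}=\prod_j\Big(1-\delta+\delta\sqrt{q_j}+\delta\sqrt{1-q_j}\Big)\le e^{2\delta/\beta}\le M^{1.3\delta}.$$

Therefore $\mathbb P(\gamma<M^{-12\delta})\le M^{-4.7\delta}$. If $\mathbb P(X\in E)\ge M^{-\varepsilon}$, Lemma 5 gives, for large $M$,

$$\mathbb E[I(X\in E)f(X)]\ge M^{-12\delta}\big(M^{-4\delta}-M^{-4.7\delta}\big)>M^{-17\delta}.$$

So the event $f(X)<M^{-17\delta}$ has probability less than $M^{-\varepsilon}$. Run $\lceil M^{18\delta}\rceil$ independent rounds and join their lists. The failure probability is at most $M^{-\varepsilon}+\exp(-M^\delta)$. ∎

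### A3 Proof of Lemma 2

For $p\in\Pi$ and large $n$, we have $p_i\ge\theta/(2m)$ and $0\le a^\top p\le1-3\theta/4$ on the cube. Let

$$H=\{j:r_j>1-\theta/2\}.$$

Columns in $H$ have reduced cost at least $\theta/4$ at every $p\in\Pi$. Whp $|H|\ge cn$.

*Location.* A subgradient of $F/n$ at $p$ is $d-\frac1n\sum_ja_jI(r_j>a_j^\top p)$. On $\Pi$, its mean is $\Sigma(p-p^*)$.

Take an $\ell_1$-net of $\Pi$ with mesh $1/n$ and size $e^{O(L)}$. Each indicator is sandwiched between $I(r_j>a_j^\top p_0\pm1/n)$ for a net point $p_0$. By Hoeffding's inequality, whp the subgradient is within $C\sqrt{mL/n}$ of its mean in $\ell_2$, uniformly on $\Pi$.

Since $\Sigma\succeq I/12$, its inner product with $p-p^*$ is positive on the boundary of $\Pi$. By convexity all minimizers lie in $\Pi$. They are positive, so every primal optimum has $Ax=b$.

*Uniqueness.* Almost surely, any $m$ columns are linearly independent and no $m+1$ reduced costs vanish at the same $p$. Also, no vector $b-\sum_{j\in S}a_j$ lies in the span of $m-1$ columns outside $S$. So a primal optimum has exactly $m$ fractional coordinates. They determine the dual optimum, which in turn determines the primal optimum.

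*Computation.* Put $u=e^{-L^2}$. For a fixed $m$-set $B$, define $p_B=A_B^{-\top}r_B$, the corresponding reduced costs $c_j$, and

$$y_B=A_B^{-1}\Big(b-\sum_{c_j>0}a_j\Big).\tag{8}$$

Each of the following has probability at most $M^{O(1)}u$:

- The least singular value of $A_B$ is below $u$.
- Some $j\notin B$ has $|c_j|<u$.
- We have $p_B\in\Pi$, $H\neq\emptyset$ and $y_B\in[0,1]^m\setminus[u,1-u]^m$.

The first two bounds follow from the bounded densities of the entries. The third follows because $\sum_{j\in H}a_j$ has conditional density at most one and $|\det A_B|\le m^m$. By a union bound over $B$, whp none occurs for the optimal basis. Then

$$F(p)-F(\hat p)=\sum_j\big[(r_j-a_j^\top p)^+-\hat x_j(r_j-a_j^\top p)\big]\ge u\|A_B^\top(p-\hat p)\|_1\ge u^2\|p-\hat p\|_2.$$

The ellipsoid method minimizes $F$ on $\Pi$ to within $u^4$ using $L^{O(1)}$ evaluations of $F$ and a subgradient. At the resulting point, $B$ consists of the $m$ reduced costs of smallest absolute value. Two linear systems then give $\hat p$ and $\hat x$. ∎

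### A4 Proof of Lemma 3

*Conditioning on the basis.* Fix an $m$-set $B$, condition on its columns, and suppose $p_B\in\Pi$. Define $J_0,J_1$ using $p_B$, and put $\tau=L^3/n$. The other columns are independent, and the map $(r,a)\mapsto(r-a^\top p_B,a)$ preserves volume. Hence:

- Given $j\in H$ and $r_j$, the vector $a_j$ is uniform on the cube.
- Given $j\in J_1$, the pair $(c_j,a_j)$ is uniform on $(0,\tau]\times[0,1]^m$.
- Given $j\in J_0$, the pair $(|c_j|,a_j)$ is uniform on the part of that set where $a_j^\top p_B\ge|c_j|$. For each $c_j$, this excludes a fraction $O(m\tau)$ of the cube.

The set $B$ is the optimal basis exactly when the vector (8) lies in $(0,1)^m$. So any $\sigma$-field that records the columns in $B$, the signs of the $c_j$, and $\sum_{c_j>0}a_j$ determines whether $B$ is optimal. Conditional laws given such a $\sigma$-field remain valid when $B$ is the optimal basis.

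*Part (a).* Let $\mathcal G$ record the sets $B,J_0,J_1,H$, all columns outside $J\cup H$, the rewards in $H$, and the vector $v=\sum_{j\in J_1\cup H}a_j$. Chernoff bounds on the net of Section A3 give $|J_0|,|J_1|=L^3+O(L^{5/2})$ whp.

Given $\mathcal G$, the $J_0$-pairs are independent of each other and of the $J_1$-pairs. Their distance from uniform is $O(L^3m\tau)=o(1)$.

The $J_1$-pairs have density proportional to $\prod_if(v_i-\sum_{j\in J_1}a_{ij})$, where $f$ is the density of a sum of $|H|$ uniform variables. Put $\sigma^2=|H|/12$. The set $H$ is independent of $A$. So Hoeffding's inequality gives

$$\big|v_i-|H|/2\big|\le\sigma\sqrt{\ln n}+O(L^3)\quad\text{for all }i,$$

except with probability $2mn^{-1/6}+o(1)$. In this range, Lemma 6 approximates $f$ with relative error $O(n^{-1/2})$. A shift by $O(L^3)$ changes the Gaussian density by a factor $1+O(L^4/\sqrt n)$. The product over all $m$ rows is therefore constant up to a factor $1+o(1)$.

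*Part (b).* For independent uniform costs, apply Chernoff's bound at every integer $u\le L^3$. Whp each of $J_0,J_1$ contains $u+o(u+L)$ indices with $n|c_j|\le u$, uniformly in $u$. Inverting these counts gives the claim. ∎

### A5 Proof of Proposition 1

By Lemma 3, we may condition on $\mathcal G$ and the costs, and treat the core vectors $a_j$ as independent and uniform. Fix $\delta\in(0,1/2)$ and let $N=\lfloor\delta L\rfloor$. Reserve the $4N$ cheapest columns in each of $J_0$ and $J_1$.

*A family of inexpensive flips.* Let $w_0=\lfloor(1+\delta)3L^2/(4\pi^2)\rfloor$. By Hardy and Ramanujan (1918), the number of sets of positive integers with sum $w_0$ is

$$\exp\big((1+o(1))\pi\sqrt{w_0/3}\big)=M^{\sqrt{1+\delta}/2+o(1)}.$$

Each has at most $\sqrt{2w_0}\le L/2$ elements. So at least $\sqrt M$ of them have a common size.

Use one such set to select unreserved columns of $J_0$ by rank, and another to select unreserved columns of $J_1$. This gives at least $M$ flip sets $S$, each with equally many elements in the two parts. By Lemma 3(b), each satisfies

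$$n\sum_{j\in S}|c_j|\le2w_0+4NL+o(L^2).$$

*Their combined volume.* Keep $\lfloor(n/2)^m/L\rfloor$ of these sets. Put $\Delta(S)=\sum_{j\in S}s_ja_j$ and consider the boxes $\Delta(S)+[0,1/n]^m$.

Two given boxes meet with probability at most $(2/n)^m$, since some uniform column occurs in only one of the sums. Also $\mathbb E\|\Delta(S)\|_2^2\le mL=o(L^2)$. By Markov's inequality, whp at least half the boxes are disjoint from all others and lie within distance $o(L)$ of the origin.

Their union has volume at least $2^{-m}/(4L)$ and is covered by $L^{O(m)}$ unit cubes. It therefore contains a set $g_0+D_0$ with

$$\|g_0\|_2=o(L),\qquad D_0\subseteq[-1,1]^m,\qquad\operatorname{vol}D_0\ge e^{-o(L)}.$$

*Repairing the slack.* Choose $x_B$ so that $t=A_B(\hat x_B-x_B)$ has $\|t\|_2\le m$. Independent rounding shows that this is possible.

Pair the reserved columns of $J_0$ as $(u_j^+,u_j^-)$, $j\le2N$. We will flip one column from each pair, together with the $2N$ cheapest columns of $J_1$. In the notation of Lemma 7, this changes $Ax$ by $g_1+\sum_j\pm v_j$, where $g_1$ is $\sum_j\mu_j$ minus the sum of the removed columns. Since $\mathbb E\|g_1\|_2^2=O(mN)$, whp $\|g_1\|_2=o(N)$.

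Apply Lemma 7 with $g=t-g_0-g_1$ and $D=-D_0$. For some signs,

$$t-g_1-\sum_j\pm v_j\in g_0+D_0.$$

This point lies in one of the boxes. Flipping the corresponding $S$ as well gives a solution with $b-Ax\in[0,1/n]^m$.

The reserved flips have total scaled cost at most $16N^2+o(L^2)$. By (3),

$$n(R_n^*-Q_n^*)\le\big(3/(2\pi^2)+O(\delta)+o(1)\big)L^2.$$

*Lightness.* For small $\delta$, every optimal solution is therefore tight, and its flip set $S$ lies in $J$. Lemma 3(b) and $|S|\le\sqrt{2w(S)}$ give

$$n\sum_{j\in S}|c_j|=w(S)/2+o(w(S)+L^2).$$

Combine this with (3) and take $\delta$ small in terms of $\varepsilon$. ∎

### A6 Proof of Lemma 4

We may restrict to the event that $\hat p\in\Pi$, $|H|\ge cn$ and $|J|\ge K$. We take a union bound over the at most $n^m$ possible bases $B$.

For $p_B\in\Pi$ to hold, each $r_j$ with $j\in B$ must be within $L^2\sqrt{m/n}$ of $a_j^\top p^*$. This has probability at most $(2L^2\sqrt{m/n})^m=M^{-1/2+o(1)}$.

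Now condition on all rewards and all columns outside $H$. When $p_B\in\Pi$, the set $H$ is disjoint from $B$ and from the core defined by $p_B$. The conditioning thus determines whether $p_B\in\Pi$, and if so it determines the core and the signs of all reduced costs. When the core has at least $K$ elements, it also determines $z$.

Each $S\in\mathcal F(z)$ and $x_B\in\{0,1\}^m$ then specifies a vector $x$ that equals one on $H$. By Lemma 6, $\sum_{j\in H}a_j$ has density at most $(C/\sqrt n)^m$. So $x$ satisfies (4) with probability at most $(CL^4n^{-3/2})^m=M^{-3/2+o(1)}$.

The total probability is at most

$$n^m\cdot M^{-1/2+o(1)}\cdot2^mM^{1-\varepsilon}\cdot M^{-3/2+o(1)}=M^{-\varepsilon+o(1)}.\qquad∎$$

### A7 Proof of Theorem 1(a)

Fix a small $\delta>0$. By the definition of $\alpha$ and Lemma 1, some solver runs in time $M^{\alpha+O(\sqrt\delta)}$ and fails with probability at most $2M^{-2\delta}$. We enforce this time limit on every input.

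Let $\mathcal B(z)$ consist of the $\delta$-light sets $S$ that it lists with probability less than $1/2$ on input $(z,z(S))$. For uniform $z$, (2) gives

$$\tfrac12M^{-1-\delta/2}\,\mathbb E|\mathcal B(z)|\le2M^{-2\delta}.$$

Thus $|\mathcal B(z)|\le M^{1-\delta}$ whp. By Lemma 3(a), the same holds for the numbers (5).

Apply Lemma 4 with $\mathcal F(z)=\mathcal B(z)$ when this size bound holds, and $\mathcal F(z)$ empty otherwise. Together with Proposition 1, it shows that whp the optimal flip set $S$ is $\delta$-light and lies outside $\mathcal B(z)$. By (6), Algorithm 1 tries the target $z(S)$. It then lists $S$ with probability at least $1-2^{-L}$.

Step 1 takes time $nL^{O(1)}$. The remaining steps take time $M^{\alpha+O(\sqrt\delta)+o(1)}$, apart from writing the output. Choose $\delta$ small in terms of $\varepsilon$. ∎

### A8 Proof of Theorem 1(b)

Suppose an algorithm runs in time $O(M^{\alpha-\varepsilon})$ and succeeds with probability at least $c>0$. Its running time is at least $n$, so Algorithm 2 takes time $M^{\alpha-\varepsilon+o(1)}$. Fix a small $\delta>0$.

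Let $E$ be the event that the algorithm's answer has a nonempty $\delta$-light flip set $S$ with $z(S)\in\mathcal T$. On an unmodified instance, $\mathbb P(E)\ge c-o(1)$. This follows from Proposition 1, from (6), and from Lemma 4 applied to the family $\{\emptyset\}$.

*Comparison with uniform columns.* Let $\mathcal H$ record:

- the basis and all reduced costs;
- all columns other than $1,\dots,K,j_1$;
- the sum $v$ of those vectors among $a_1,\dots,a_K,a_{j_1}$ whose indices lie in $J_1$.

Then $\mathcal H$ determines $\hat x,\hat p$ and $\mathcal T$. Together with $a_1,\dots,a_K$, it determines the instance through Steps 4 and 5.

Let $f$ be the density of a sum of as many independent uniform vectors as occur in $v$. By the conditioning argument of Section A4, the density of $(a_1,\dots,a_K)$ given $\mathcal H$ is at most

$$(1-O(m\tau))^{-K}/f(v)\le2/f(v).$$

The support of $f$ has volume at most $(K+1)^m$. A sample from $f$ therefore has density value below $(K+1)^{-2m}$ with probability at most $(K+1)^{-m}$. By Lemma 3(a), whp $f(v)\ge(K+1)^{-2m}=M^{-o(1)}$.

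Let $\mathbb P_0(\cdot\mid\mathcal H)$ be the law obtained by redrawing $a_1,\dots,a_K$ uniformly and performing Steps 4 to 6. We have shown that whp over $\mathcal H$,

$$\mathbb P_0(E\mid\mathcal H)\ge M^{-o(1)}\,\mathbb P(E\mid\mathcal H).\tag{9}$$

*Comparison with planted columns.* Fix a nonempty $S$ and $T'\in\mathcal T$. If $\xi=S$ and $j_0\in S$, then after Step 2 the vector $z$ is uniform conditioned on $z(S)=T'$. So Step 3 produces columns with density $M\cdot I(z(S)=T')$ relative to $\mathbb P_0$.

Sum over $T'$ and over nonempty $\delta$-light sets $S$. Given $\mathcal H$, Algorithm 2 outputs $\xi$ with probability at least

$$\sum_{S,T'}\frac{M\,\mathbb P(\xi=S)}{K|\mathcal T|}\,\mathbb P_0\big(\text{output}=S,\ z(S)=T'\mid\mathcal H\big)\ge M^{-\delta/2-o(1)}\,\mathbb P_0(E\mid\mathcal H),$$

where we used (2). Apply (9) and average over the instances on which Step 1 succeeds. The success probability is at least $M^{-\delta/2-o(1)}(c-o(1))$.

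*Arbitrary moduli.* Given an instance with modulus $M_0$, choose the least $n$ with $M\ge M_0$. Regularity gives $M=M_0^{1+o(1)}$.

Extend each $z_j$ by random leading bits, append fresh numbers up to index $K$, and guess the leading bits of the target. The guess is right with probability $M^{-o(1)}$, independently of everything else. The only property of the prior used above is (2), which still holds up to a factor $M^{o(1)}$.

We obtain a solver for all large $M_0$ with success probability at least $M_0^{-\delta}$. Lemma 1 now gives $\alpha\le\alpha-\varepsilon+18\sqrt\delta$, a contradiction for small $\delta$. ∎

### A9 Proof of Theorem 2

**Lower bound.** Take a subset sum instance with $k$ numbers modulo $M=2^{2k}$. Mark each $j\in[K]$ independently with probability $2q_j$. The expected number of marks is

$$(1+o(1))\frac{2\ln2}{\beta}=(1+o(1))\frac{24\ln^22}{\pi^2}\,k>1.16\,k$$

for large $k$, so whp there are at least $k$.

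Put the given numbers in the first $k$ marked positions, and fresh uniform numbers elsewhere. Add each remaining marked number to the target with probability $1/2$. The resulting instance and its hidden set are within $o(1)$ in total variation of Definition 1. An amplified solver therefore lists the hidden subset whp, and we check each listed candidate against the original target. Hence $\alpha_{\rm SS}\le2\alpha$.

**Upper bound.** By Lemma 1, success probability $M^{-o(1)}$ is enough.

*Three families of vectors.* Split $[K]$ into consecutive blocks of length $\nu=\lfloor\sqrt L\rfloor$, and put $\kappa_i=40\lfloor\nu q_{i\nu}/40\rfloor$. Define subsets of $\{-1,0,1\}^K$ by prescribing the following counts in block $i$. Coordinates in a final incomplete block are zero.

| Family | Entries $+1$ | Entries $-1$ |
|---|---|---|
| $\mathcal V_0$ | $\kappa_i$ | $0$ |
| $\mathcal V_1$ | $0.55\,\kappa_i$ | $0.05\,\kappa_i$ |
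| $\mathcal V_2$ | $0.275\,\kappa_i$ | $0.025\,\kappa_i$ |

For $l=1,2$, every member of $\mathcal V_{l-1}$ has the same number $R_l$ of representations as an ordered sum of two members of $\mathcal V_l$. These numbers are

$$R_1=\prod_i\binom{\kappa_i}{\kappa_i/2}\frac{(\nu-\kappa_i)!}{((0.05\kappa_i)!)^2\,(\nu-1.1\kappa_i)!},\qquad R_2=\prod_i\binom{0.55\kappa_i}{0.275\kappa_i}\binom{0.05\kappa_i}{0.025\kappa_i}.$$

*Their sizes.* Let $q(u)=1/(1+e^u)$. Substituting $q$ for $u$ gives

$$\Phi(y):=-\int_0^\infty yq\ln(yq)\,du=y\Big(\frac{\pi^2}{12}+\frac{\ln^22}{2}-\ln2\,\ln y\Big),$$

$$\Psi(y):=-\int_0^\infty(1-yq)\ln(1-yq)\,du=y\ln2-\sum_{k\ge2}\frac{y^k}{k(k-1)}\sum_{i\ge k}\frac{2^{-i}}i.$$

Only $O(\sqrt L\ln L)$ blocks have $\kappa_i>0$. Stirling's formula and dominated convergence therefore give $|\mathcal V_l|=M^{h_l/h_0+o(1)}$ and $R_l=M^{\rho_l/h_0+o(1)}$, where, to four decimals,

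$$\begin{aligned}
h_0&=\Phi(1)+\Psi(1)=\pi^2/6=1.6449,\\
h_1&=\Phi(0.55)+\Phi(0.05)+\Psi(0.6)=1.3477,\\
h_2&=\Phi(0.275)+\Phi(0.025)+\Psi(0.3)=0.8277,\\
\rho_1&=\ln^22+2\Phi(0.05)+\Psi(1.1)-\Psi(1)=0.8381,\\
\rho_2&=0.6\ln^22=0.2883.
\end{aligned}$$

Each member $S$ of $\mathcal V_0$ has

$$w(S)\le(1+o(1))\beta^{-2}\int_0^\infty uq(u)\,du=(1+o(1))\frac{3L^2}{\pi^2}.$$

By (2), $\mathbb P(\xi\in\mathcal V_0)\ge M^{-o(1)}$. From now on, fix $\xi\in\mathcal V_0$.

*The solver.* Let $M_l$ be the largest power of two not exceeding $R_l$. For large $M$ we have $M_2\mid M_1\mid M$. Choose $T_1$ uniformly modulo $M_1$, and put $T_2=T-T_1\bmod M_1$. For each $l\in\{1,2\}$:

1. Choose $U_l$ independently and uniformly modulo $M_2$.
2. List all $v\in\mathcal V_2$ with $z^\top v\equiv U_l$, and all $v'\in\mathcal V_2$ with $z^\top v'\equiv T_l-U_l$, modulo $M_2$.
3. By sorting, find all pairs from these lists with $z^\top(v+v')\equiv T_l\pmod{M_1}$. Let $\mathcal L_l$ be the set of their sums that lie in $\mathcal V_1$.

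Finally, find all pairs in $\mathcal L_1\times\mathcal L_2$ whose sum $v$ has $z^\top v\equiv T\pmod M$, and output the sums that are binary.

*Running time.* The set $\mathcal V_2$ is a product over blocks, with factors of size at most $3^\nu=M^{o(1)}$. It thus splits into two factors of size $|\mathcal V_2|^{1/2}M^{o(1)}$. Meeting in the middle (Horowitz and Sahni 1974) produces the lists of Step 2 in that time plus their length, up to a factor $M^{o(1)}$.

The residues are independent and uniform. So each list has expected length $|\mathcal V_2|/M_2$, and Step 3 finds $|\mathcal V_2|^2/(M_1M_2)$ pairs in expectation.

For a nonzero integer vector $y$ with $\|y\|_\infty\le3$, and any $M'\mid M$,

$$\mathbb P(z^\top y\equiv0\bmod M')\le2/M'.\tag{10}$$

Apply this to $y=v-\xi$. The final step then finds at most $2|\mathcal V_1|^2/(M_1M)+R_1/M_1$ pairs in expectation, and $R_1/M_1<2$. The four exponents of $M$ in the expected time are

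$$\frac{h_2}{2h_0}<0.252,\qquad\frac{h_2-\rho_2}{h_0}<0.329,\qquad\frac{2h_2-\rho_1-\rho_2}{h_0}<0.323,\qquad\frac{2h_1-\rho_1-h_0}{h_0}<0.130.$$

*Success probability.* For a member of $\mathcal V_{l-1}$, count the ordered pairs of its representations, including equal ones, whose first summands have the same inner product with $z$ modulo $M_l$. By (10), the mean count is at most $R_l+2R_l^2/M_l\le5R_l$. Call the member *good* if the count is at most $100R_l$. Each fixed member is good with probability at least $0.95$.

By Markov's inequality, with probability at least $3/4$ the vector $\xi$ is good and at least half its representations have two good summands. By Cauchy–Schwarz, the first summands of those representations take at least $R_1/400$ residues modulo $M_1$. So $T_1$ selects one of them with probability at least $1/400$.

In the same way, each of the two good summands has a representation selected by its $U_l$ with probability at least $1/100$, independently. In that case the solver outputs $\xi$.

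The success probability given $\xi\in\mathcal V_0$ is thus at least a positive constant. It remains so if we stop the solver after $M^{0.329}$ steps, since its expected time is $o(M^{0.329})$. Lemma 1 gives $\alpha\le0.329<0.33$. ∎
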